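# A DIRECT PROOF OF HARRISON'S THEOREM ON DISCOUNTED MARKOV DECISION PROCESSES WITH UNBOUNDED REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Discounted Markov decision processes with countably many states and finite action sets are considered under Harrison's condition that the expected absolute reward rises by at most a constant in one step. His results are the existence of a stationary optimal policy, the validity of policy improvement, a test for optimality, uniqueness for the optimality equation, and a geometric error bound for successive approximations. All of them are obtained here, with the original constants, by inspecting the terms of one telescoping series. No complete metric space, contraction property or fixed point theorem is used. The same proof covers Markov renewal processes and Harrison's alternate assumptions, one of which turns out to be unnecessary even for uniform convergence.

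## 1. Introduction

Howard [8] introduced policy improvement for finite decision processes. For countably many states, finite action sets and bounded rewards, Maitra [13] and Blackwell [2] proved that some stationary policy is optimal, and Denardo [3] organized the theory around contraction mappings. Harrison [4] replaced boundedness by a first moment condition suited to queueing and inventory models. He also gave a second set of conditions, developed further in [5]. His proof constructs a complete metric space of return functions, shows that the dynamic programming operators are contractions on it, and applies Banach's theorem. In the weighted norm form of Lippman [11], Wessels [20], and van Nunen and Wessels [14], this remains the standard method; see [16] for a recent treatment.

Such a proof must eventually connect its fixed points with the returns of policies. It does so by showing that the effect of a terminal reward disappears as the horizon grows. The point of this paper is that this step alone yields the whole theorem. We write the difference between the infinite horizon return and the $n$-period return with a terminal reward as a telescoping series. The signs of its terms give the qualitative statements, and their sizes give the error bound.

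The ingredients have precedents. The case $n=0$ of the series is the expansion in "discrepancies" found in Hernández-Lerma and Muñoz de Ozak [6], a form of which is the performance difference lemma of Kakade and Langford [9]. Hordijk [7] and Ross [17] work directly with the supremum of the returns, including for unbounded rewards. The chain of inequalities in Theorem 3(b) is known for bounded rewards, and the accounts of Szepesvári [19] and Agarwal, Jiang, Kakade and Sun [1] are the closest to ours. Error bounds in terms of the one-step residual go back to MacQueen [12], and Scherrer and Lesner [18] use nonstationary policies assembled from successive approximations. Our contribution is to derive Harrison's full statement, including the estimate usually supplied by Banach's theorem, from one identity.

Section 2 contains the complete proof for discrete time. Section 3 treats Markov renewal processes, and section 4 the alternate assumptions. Section 5 compares the argument with earlier ones and gives two examples. No result from the references is used in the proofs.

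## 2. Discounted Processes in Discrete Time

Let $S$ be a countable set of states. In state $s$ an action $a$ is chosen from a finite nonempty set $A_s$. It earns $r(s,a)$ and leads to state $t$ with probability $p(t|s,a)$, where $\sum_t p(t|s,a)\le 1$. A *decision rule* is an element $f$ of $F=\prod_s A_s$, and a *policy* is a sequence $\pi=(f_1,f_2,\ldots)$ of rules. We write $f^\infty=(f,f,\ldots)$ for a stationary policy, and $(g,\pi)=(g,f_1,f_2,\ldots)$.

Vectors are real functions on $S$. Their inequalities, absolute values, suprema and limits are taken pointwise, and a number also stands for a constant vector. We put $\|U\|=\sup_s|U(s)|$. The vector $r(f)$ has components $r(s,f(s))$, and the matrix $P(f)$ has entries $p(t|s,f(s))$. Fix a discount factor $0<\beta<1$ (the case $\beta=0$ is a one-period problem), and set

$$K(f)=\beta P(f),\qquad K^0(\pi)=I,\qquad K^n(\pi)=K(f_1)\cdots K(f_n).$$

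The return of a policy and the optimal return are

$$V(\pi)=\sum_{n=0}^\infty K^n(\pi)\,r(f_{n+1}),\qquad V^*=\sup_\pi V(\pi).$$

A policy $\pi$ is *optimal* if $V(\pi)=V^*$.

**Assumption (A):** There is a number $d>0$ such that $P(f)|r(g)|\le |r(f)|+d$ for all $f,g\in F$.

This is assumption (ii) of [4], and it implies assumption (i) there. Put

$$w(s)=\max_{a\in A_s}|r(s,a)|,\qquad \kappa=\beta d(1-\beta)^{-2},$$

and let $W$ be the linear space of vectors $U$ for which $|U|$ is at most a constant multiple of $w+1$.

**Lemma 1:** Each $K(f)$ maps $W$ into itself, and $K^n(\pi)U\to0$ for every $U\in W$ and every policy $\pi$. The series for $V(\pi)$ converges absolutely, and

$$|V(\pi)|\le\sum_{n=0}^\infty K^n(\pi)|r(f_{n+1})|\le(1-\beta)^{-1}|r(f_1)|+\kappa. \tag{1}$$

**Proof:** Since $w=|r(g)|$ for some rule $g$, (A) gives $P(f)w\le|r(f)|+d\le w+d$. Applying this $n$ times, together with $P(f)1\le1$, we get

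$$K^n(\pi)w\le\beta^n\bigl(|r(f_1)|+nd\bigr),\qquad K^n(\pi)1\le\beta^n\qquad(n\ge1).$$

The assertions about $W$ follow, and summing over $n$ gives (1). Q.E.D.

By (1), every $V(\pi)$ lies in $W$, and so does $V^*$. Define monotone operators on $W$ by

$$L_fU=r(f)+K(f)U,\qquad TU=\max_{f\in F}L_fU.$$

The $s$th component of $L_fU$ depends on $f$ only through $f(s)$, which ranges over a finite set. Hence some rule $f$ satisfies $L_fU=TU$; we call it *greedy* for $U$. The absolute convergence in (1) allows us to factor $K(g)$ out of the series for $V(g,\pi)$, so that

$$V(g,\pi)=L_gV(\pi). \tag{2}$$

**Lemma 2:** For every $U\in W$, every policy $\pi=(f_1,f_2,\ldots)$ and every $n\ge0$,

$$V(\pi)=L_{f_1}\cdots L_{f_n}U+\sum_{k=n}^\infty K^k(\pi)\,\bigl[L_{f_{k+1}}U-U\bigr]. \tag{3}$$

**Proof:** Let

$$U_k=L_{f_1}\cdots L_{f_k}U=\sum_{j<k}K^j(\pi)r(f_{j+1})+K^k(\pi)U.$$

Then $U_k\to V(\pi)$ by Lemma 1, and the $k$th term of the series in (3) is $U_{k+1}-U_k$. Q.E.D.

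We can now prove the main theorem.

**Theorem 3:** Assume (A), and let $U\in W$.

a) If $L_gU\ge U$, then $V(g^\infty)\ge L_gU$. In particular, $V(g,\pi)>V(\pi)$ implies $V(g^\infty)\ge V(g,\pi)>V(\pi)$.

b) If $f$ is greedy for $V^*$, then $f^\infty$ is optimal. Moreover $TV^*=V^*$.

c) $V^*$ is the only fixed point of $T$ in $W$. A policy $\pi$ is optimal if and only if $V(g,\pi)\le V(\pi)$ for all $g\in F$.

d) Let $z\in W$ and $0<\alpha<1$ satisfy $K(f)z\le\alpha z$ for all $f\in F$. If $|TU-U|\le z$, then

$$|T^nU-V^*|\le\alpha^n(1-\alpha)^{-1}z\qquad(n\ge0).$$

**Proof:**

a) In (3) take the policy $g^\infty$ and $n=1$. Every bracket is nonnegative, which proves the first claim. The second is the case $U=V(\pi)$, by (2).

b) Every policy has the form $(g,\pi)$, and $V(g,\pi)=L_gV(\pi)\le L_gV^*\le TV^*$. Thus $V^*\le TV^*=L_fV^*$, and (a) completes the chain

$$V^*\le TV^*=L_fV^*\le V(f^\infty)\le V^*.$$

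c) If $TU\le U$, then every bracket in (3) is nonpositive, and $n=0$ gives $V^*\le U$. If $TU\ge U$, then (a) with $g$ greedy for $U$ gives $V^*\ge U$. This proves uniqueness. By (2), the condition on $\pi$ says that $TV(\pi)\le V(\pi)$, so it implies $V^*\le V(\pi)$. Conversely, an optimal policy satisfies it by (b).

d) For every policy, $L_{f_1}\cdots L_{f_n}U\le T^nU$, and each bracket in (3) is at most $TU-U\le z$. Since $K^k(\pi)z\le\alpha^kz$, taking the supremum over policies gives

$$V^*\le T^nU+\alpha^n(1-\alpha)^{-1}z.$$

Now choose $f_j$ greedy for $T^{n-j}U$ when $j\le n$, and greedy for $U$ when $j>n$. For this policy $L_{f_1}\cdots L_{f_n}U=T^nU$, and each bracket in (3) equals $TU-U\ge-z$. Hence

$$V^*\ge V(\pi)\ge T^nU-\alpha^n(1-\alpha)^{-1}z.$$

Q.E.D.

Harrison states his error bound in terms of the distances

$$\rho_\alpha(U,U')=\sup_{s\in S}\frac{|U(s)-U'(s)|}{w(s)+M_\alpha},\qquad M_\alpha=\frac{\beta d}{\alpha-\beta},\qquad\beta<\alpha<1,$$

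which are finite on $W$. His form is a special case of (d).

**Corollary 4:** For every $U\in W$ we have $T^nU\to V^*$, and for $\beta<\alpha<1$,

$$\rho_\alpha(T^nU,V^*)\le\alpha^n(1-\alpha)^{-1}\rho_\alpha(TU,U).$$

The same holds with $L_f$ and $V(f^\infty)$ in place of $T$ and $V^*$.

**Proof:** We have

$$K(f)(w+M_\alpha)\le\beta(w+d+M_\alpha)=\beta w+\alpha M_\alpha\le\alpha(w+M_\alpha).$$

So (d) applies with $z=\rho_\alpha(TU,U)(w+M_\alpha)$. For $L_f$, use (3) with $\pi=f^\infty$, where each bracket has absolute value at most $\rho_\alpha(L_fU,U)(w+M_\alpha)$. Q.E.D.

Harrison works on the set $B=\{U:|U|\le(1-\beta)^{-1}w+\kappa\}$. It is contained in $W$, and by (1) it contains $V^*$ and every $V(\pi)$. Also, $V(f^\infty)$ is a fixed point of $L_f$ by (2), and it is the only one in $W$ by Corollary 4. We have therefore proved Theorem 10 of [4, section 2], together with his Lemma 2 and Corollaries 7 and 9.

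## 3. Markov Renewal Processes

Suppose now that transitions take random times, and that rewards are discounted continuously at rate $\gamma>0$. When action $a$ is taken in state $s$, let $Q(t,\tau|s,a)$ be the probability that the next transition leads to $t$ and takes at most $\tau$ units of time. Put $p(t|s,a)=Q(t,\infty|s,a)$, and redefine $K(f)$ as the matrix with entries

$$\int_{[0,\infty)}e^{-\gamma\tau}\,dQ(t,\tau|s,f(s)).$$

The $n$th rule of a policy is used at the $n$th decision point, and $V(\pi)$, $L_f$ and $T$ are given by the same formulas as before. Following Denardo [3], Harrison adds a condition on the transition times, which in this notation reads as follows.

**Assumption (R):** There is a number $0<\beta<1$ such that $K(f)\le\beta P(f)$ entrywise for all $f\in F$.

**Theorem 5:** Under (A) and (R), all the results of section 2 hold for the Markov renewal process.

**Proof:** Section 2 uses only two properties of $K(f)$: that $0\le K(f)\le\beta P(f)$, and that its $s$th row depends on $f$ only through $f(s)$. Both hold here. Q.E.D.

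## 4. The Alternate Assumptions

We return to discrete time, with $K(f)=\beta P(f)$, and replace (A) by assumptions (i)′ and (ii)′ of [4].

**Assumption (A′):** There is a number $d>0$ such that, for all $f,g\in F$, the sums defining $P(f)r(g)$ converge absolutely and $\|P(f)r(g)-r(f)\|\le d$.

Let $\underline r=\min_f r(f)$ and $\bar r=\max_f r(f)$; each is the reward vector of some rule. Here Harrison works on

$$B'=\{U:(1-\beta)^{-1}\underline r-\kappa\le U\le(1-\beta)^{-1}\bar r+\kappa\}.$$

To obtain uniform convergence he also assumes (iii)′, that $\|\bar r-\underline r\|<\infty$. We shall not need this.

Let $W'$ be the linear span of the bounded vectors and the vectors lying between $\underline r$ and $\bar r$. It contains $B'$, because for $U\in B'$ the vector $(1-\beta)U$ differs by a bounded vector from its truncation to $[\underline r,\bar r]$.

In this section a product of matrices is applied to a vector one factor at a time, from the right. This agrees with multiplying the matrices first whenever the latter gives absolutely convergent sums. An example in section 5 shows why the convention is needed.

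**Lemma 6:** Under (A′), each $K(f)$ maps $W'$ into itself, and $K^n(\pi)U\to0$ for $U\in W'$. The series for $V(\pi)$ converges absolutely, $\|V(\pi)-(1-\beta)^{-1}r(f_1)\|\le\kappa$, and (2) holds.

**Proof:** The first two claims are clear for bounded $U$. If $\underline r\le U\le\bar r$, then $P(f)U$ converges absolutely and lies between $P(f)\underline r$ and $P(f)\bar r$. It is therefore within $d$ of $r(f)$, and so belongs to $W'$. By induction,

$$\|P(f_1)\cdots P(f_n)U-r(f_1)\|\le nd\qquad(n\ge1).$$

The first two claims now follow by linearity. Taking $U=r(f_{n+1})$ shows that the $n$th term of $V(\pi)$ is $\beta^n(r(f_1)+e_n)$ with $\|e_n\|\le nd$, which gives the convergence and the bound. Finally, $\sum\beta^ne_n$ converges uniformly, so $K(g)$ may be applied to $V(\pi)$ term by term. This gives (2). Q.E.D.

**Theorem 7:** Under (A′), Theorem 3 holds with $W'$ in place of $W$, and $V^*\in B'$. For $U\in B'$ and $n\ge1$,

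$$\|T^nU-V^*\|\le\beta^n(1-\beta)^{-1}\|TU-U\|, \tag{4}$$

and likewise with $L_f$ and $V(f^\infty)$ in place of $T$ and $V^*$. Even when the right side of (4) is infinite,

$$\|T^nU-V^*\|\le2\kappa\,\beta^{n-1}(1-\beta)^{-1}. \tag{5}$$

**Proof:** By Lemma 6, all the returns and their supremum lie in $B'$. The proofs of Lemma 2 and Theorem 3 now apply unchanged, with Lemma 6 in place of Lemma 1. Part (d), with $\alpha=\beta$ and $z$ constant, gives (4). The bound for $L_f$ follows from (3) with $\pi=f^\infty$.

For $U\in B'$, assumption (A′) gives

$$\|L_fU-(1-\beta)^{-1}r(f)\|\le\beta d(1-\beta)^{-1}+\beta\kappa=\kappa.$$

Maximizing over $f$ shows that $TU$ is within $\kappa$ of $(1-\beta)^{-1}\bar r$. In particular $TU\in B'$, so $T^2U$ is also within $\kappa$ of that vector. Thus $\|T^2U-TU\|\le2\kappa$, and (d) applied to $TU$ gives (5). Q.E.D.

Under (iii)′ any two members of $B'$ differ by a bounded vector. The right side of (4) is then finite, and we recover the conclusions of [4, section 4].

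## 5. Further Remarks

The contraction proof, in its original or its weighted norm form, has four parts:

1. Construct a complete metric space preserved by the operators.
2. Prove that $L_f$ and $T$ are contractions on it.
3. Apply Banach's theorem to each.
4. Identify the fixed points with returns, using $L_{f_1}\cdots L_{f_n}U\to V(\pi)$.

Our proof keeps only the limit in the fourth part, written as the series (3). Nor is Banach's argument repeated in another form. We never estimate the distance between $TU$ and $TU'$ in section 2, show that the iterates of $T$ are Cauchy, or pass a limit through $T$. The weight $w+M_\alpha$ plays no part in existence, uniqueness or policy improvement.

The direct arguments of [7] and [17] first establish the full optimality equation for $V^*$. The inequality $V^*\ge TV^*$ is the harder half, and is usually proved by joining together nearly optimal policies, one for each next state. As in [1] and [19], we need only the easy half. Those two accounts concern bounded rewards, and they return to contraction estimates for successive approximations; Theorem 3(d) removes that step. Light's short proof [10], also for bounded rewards, uses Banach's theorem. The order-theoretic method of Peng, Stachurski and Yang [15, Theorems 3.2 and 3.3] avoids contractions and applies to much more general models. However, it constructs a fixed point by monotone iteration, compares only stationary policies, and gives convergence from one side without a rate. Further arguments would be needed to obtain Harrison's statement from it.

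We close with two examples concerning section 4. The first shows that (A′) does not imply (iii)′. In state $k=1,2,\ldots$ let action $a\in\{0,1\}$ earn $ak$ and lead to an absorbing state $(k,a)$, which earns $ak$ in every period. Then $P(f)r(g)=r(f)$ for all $f$ and $g$, while $\bar r(k)-\underline r(k)=k$ is unbounded.

The second explains our convention on products. There is one action in each state. From state $0$ the system moves to $k\ge1$ with probability $2^{-k}$. From $k$ it moves with equal probabilities to two absorbing states, whose rewards are $2^k$ and $-2^k$. All other rewards are zero. Then $Pr$ converges absolutely and equals $r$, so (A′) and (iii)′ both hold. Nevertheless $(P^2|r|)(0)=\infty$. Under the alternate assumptions, both here and in [4], $P^2r$ must therefore be read as $P(Pr)$. Under (A) the question does not arise, by (1).
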